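# Oligopoly Dynamic Pricing with Excluded Sellers: Bounded, Iterated-Logarithmic, and Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhai and Zhao gave a bounded-regret strategy by which sellers with private sales learn the cartel preferred by the lowest-cost seller. We determine which other individually rational cartel agreements admit bounded regret, and what the remaining ones cost. There are finitely many demand models, with purchase probabilities in (0,1) that differ at the agreed prices and at the second-lowest cost. Regret counts the slots in which the agreement is missed. Among horizon-free strategies whose regret and deviation gains are $O(T^\alpha)$ for some $\alpha<1$, the optimal regret under each demand model is bounded, $\Theta(\log^*T)$, or $\Theta(\log T)$, where $\log^*$ is the iterated logarithm. An explicit payoff condition decides which case holds. We also find the optimal constant in front of $\log^*T$. The upper bounds are attained by subgame-perfect equilibria under the limit of means.**

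***Index Terms*—Dynamic pricing, repeated game, private learning, regret lower bound, iterated logarithm.**

## I. Introduction

### A. Cartels with Excluded Sellers

In the oligopoly of Zhai and Zhao [1], sellers with different costs post prices repeatedly under an unknown demand model. Only those posting the lowest price learn anything about demand. Since the membership of the cartel depends on the demand model, a seller can be excluded on the strength of evidence that it cannot see.

This conflict does not arise in [1], where the target is the cartel that the lowest-cost seller likes best. That seller can be trusted to announce its estimate, and regret stays bounded. We ask how far bounded regret extends when the sellers agree on some other cartel and price for each demand model.

The obstruction is a demand model under which seller 1 serves the market alone, at a price that it would also like to keep under a second model. Its rivals must then occasionally take customers in order to check its claim. Under the assumptions of Sec. III, and among strategies with polynomially sublinear regret and deviation gains, we prove the following classification.

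| Incentive to claim this model falsely, as sole seller | Optimal regret under this model |
|---|---|
| None | $O(1)$ |
| Present, but only under models in which seller 1 is promised more than its competitive profit | $\Theta(\log^*T)$ |
| Present under a model in which seller 1 is promised exactly its competitive profit | $\Theta(\log T)$ |

In the middle case, the infimum of the achievable leading constants is the value of a linear program. Obedient sellers could achieve bounded regret in all three cases, so the growth is caused entirely by incentives.

The iterated logarithm has a simple source. After $n$ observations, an honest seller is still mistaken with a probability exponentially small in $n$. A false claim can therefore be punished for exponentially many slots, but not for much longer. A new check is needed in every interval $[n,e^{Cn}]$, and about $\log^*T$ such intervals fit before $T$.

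### B. Related Work

The closest work is [1], from which we take the game, the equilibrium concept, and the use of prices as declarations. Wiseman [2] and Sugaya and Yamamoto [3] prove folk theorems with private learning. They describe limiting payoffs for patient players, whereas we study the cumulative loss of one strategy across all horizons. Our polynomial requirement follows the efficient learning equilibrium of Brafman and Tennenholtz [4], who study existence and nonexistence.

Dai, Blanchard, and Jaillet [5] study repeated allocation with costly audits. For a fixed number of agents, they obtain an $O(\log T)$ upper bound and an $\Omega(1)$ lower bound on the number of audits. Their private values are redrawn in each period, while our state persists and is learned gradually, so neither result implies the other.

Several of our tools are classical. The change of measure and the form of the linear program come from Lai and Robbins [6] and Graves and Lai [7], and we use data processing as in [8]. The balance between detection and punishment goes back to Becker [9], statistical reviews with finite punishments to Radner [10], and the benefit of delaying information to Abreu, Milgrom, and Pearce [11]. Iterated logarithms also occur in the number of batches used by bandit algorithms [12]. To our knowledge, the $\log^*T$ lower bound on equilibrium regret, its constant, and the classification are new.

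## II. Preliminaries

A state $\omega$ is fixed before play and is unknown to the players. Actions are public and signals are private. Strategies may be privately randomized and do not depend on a horizon. Let $W_i^\omega(T;\sigma)$ be player $i$'s expected total payoff in the first $T$ slots under profile $\sigma$, and let
$$U_i^\omega(\sigma)=\liminf_{T\to\infty}W_i^\omega(T;\sigma)/T.$$

**Definition 1.** A profile is a *Nash equilibrium* if no unilateral deviation raises the deviator's $U_i^\omega$ in any state $\omega$. It is *subgame-perfect* if this remains true after every finite history of actions and of all players' signals.

We write $\mathrm{kl}(x,y)$ for the relative entropy between Bernoulli laws, in nats. Ville's inequality states that a nonnegative supermartingale starting at 1 ever reaches $a$ with probability at most $1/a$.

Let $\log^*T$ be the number of applications of $\ln$ needed to bring $T$ to at most 1. For a strictly increasing sequence of nonnegative integers $x_j$ and a constant $a>0$,
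$$
\begin{aligned}
x_{j+1}\le e^{ax_j}\text{ for all }j&\ \Longrightarrow\ \#\{j:x_j\le T\}\ge\log^*T-O(1),\\
x_{j+1}\ge e^{ax_j}\text{ for all }j&\ \Longrightarrow\ \#\{j:x_j\le T\}\le\log^*T+O(1).
\end{aligned}\tag{1}
$$
Indeed, once the terms are large, $y_j=2ax_j$ satisfies $y_{j+1}\le e^{y_j}$ in the first case, and $y_j=ax_j/2$ satisfies $y_{j+1}\ge e^{y_j}$ in the second. The second $O(1)$ depends only on $a$.

## III. Problem Formulation

There are $N\ge2$ sellers with costs $c_1<\dots<c_N<p_u$, and $M\ge2$ states. In each slot, the sellers post prices simultaneously, seller $i$ choosing from $[c_i,p_u]$. If the lowest price is $p$, the customer buys with probability $\rho_\omega(p)$, from a seller chosen uniformly among those posting $p$. Each seller sees all prices and only its own sale. Its payoff for the slot is its expected profit given the prices, which lies in $[0,\bar u]$ with $\bar u=p_u-c_1$. Put
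$$r_\omega(p)=(p-c_1)\rho_\omega(p),\qquad m_\omega=r_\omega(c_2).$$

An *agreement* specifies, for every state, a cartel size $K_\omega\in\{1,\dots,N\}$ and a price $p_\omega\in[c_{K_\omega},p_u)$. A slot has *outcome $\omega$* if the lowest price is $p_\omega$ and is posted by exactly the sellers $1,\dots,K_\omega$. Let $v_i^\omega$ be seller $i$'s payoff from outcome $\omega$ in state $\omega$. We assume throughout:

- **(A1)** Each $\rho_\omega:[c_1,p_u]\to(0,1)$ is continuous, and $r_\omega$ is strictly increasing on $[c_1,c_2]$.
- **(A2)** At each of the prices $c_2,p_1,\dots,p_M$, the $M$ purchase probabilities are distinct.
- **(A3)** The agreement is individually rational: $v_1^\omega\ge m_\omega$ for every $\omega$.

Compared with [1], we exclude purchase probabilities 0 and 1, keep agreed prices below $p_u$, and require separation at $c_2$ as well as at the agreed prices. Assumption (A3) is necessary, since seller 1 can secure nearly $m_\omega$ by pricing just below $c_2$. It implies $p_\omega\ge c_2$.

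The *regret* $R_\omega(T)$ is the expected number of slots up to $T$ that do not have outcome $\omega$, when the state is $\omega$. The cumulative profit loss relative to the agreement, which is the measure used in [1], is at most $\bar uR_\omega(T)$ in absolute value. The *excess* is
$$G(T)=\max_{i,\omega}\ \sup_{\sigma_i'}\ \big[W_i^\omega(T;\sigma_i',\sigma_{-i})-Tv_i^\omega\big]^+ .$$

**Definition 2.** A profile is a *polynomial learning equilibrium* for the agreement if $G(T)+\max_\omega R_\omega(T)=O(T^\alpha)$ for some $\alpha\in(0,1)$.

The excess differs from the largest $T$-slot gain from a deviation by at most $\bar u\max_\omega R_\omega(T)$. Using that gain in place of $G$ therefore gives the same definition.

The states in which seller 1 is tempted to claim $\omega$ as sole seller form the set
$$\mathcal T_\omega=\{\theta:r_\theta(p_\omega)>v_1^\theta\}\ \text{ if }K_\omega=1,\qquad \mathcal T_\omega=\emptyset\ \text{ if }K_\omega\ge2.$$
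For $\theta\in\mathcal T_\omega$, define
$$q_{\omega\theta}=\frac{v_1^\theta-m_\theta}{r_\theta(p_\omega)-m_\theta}\in[0,1).\tag{2}$$
A false claim breaks even if it succeeds with probability $q_{\omega\theta}$ and otherwise leads to competition.

**Definition 3.** State $\omega$ has *type I* if $\mathcal T_\omega$ is empty. It has *type II* if $\mathcal T_\omega$ is nonempty and every $q_{\omega\theta}$ is positive. Otherwise it has *type III*.

Let $D_{\omega\theta}(p)=\mathrm{kl}(\rho_\omega(p),\rho_\theta(p))$. For a state of type II, define
$$\kappa_\omega=\inf\Big\{\|\mu\|:\ \int D_{\omega\theta}\,d\mu\ge\ln\frac1{q_{\omega\theta}}\ \text{ for all }\theta\in\mathcal T_\omega\Big\},\tag{3}$$
where $\mu$ ranges over finite nonnegative measures on $[c_2,p_u]$ and $\|\mu\|$ is the total mass. By (A1) and (A2), $0<\kappa_\omega<\infty$.

## IV. Lower Bounds on Equilibrium Regret

Fix $\omega$ and $\theta\in\mathcal T_\omega$. Abbreviate $w=r_\theta(p_\omega)$, $v=v_1^\theta$, $m=m_\theta$, and $q=q_{\omega\theta}$, so that $w>v\ge m$.

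Given a profile $\sigma$, seller 1 can *mimic* $\omega$ in state $\theta$ by running $\sigma_1$ on an altered sales record. Whenever it alone posts the lowest price $p$, it records an independent Bernoulli$(\rho_\omega(p))$ draw in place of its observation. In other slots it records the truth. It may later stop mimicking, keeping the altered entries and continuing to run $\sigma_1$. It then looks like an honest seller whose early data were misleading.

**Theorem 1.** Assume (A1)–(A3).

- (a) In every polynomial learning equilibrium, each state of type II satisfies $\liminf_T R_\omega(T)/\log^*T\ge\kappa_\omega$.
- (b) In every polynomial learning equilibrium, each state of type III satisfies $\liminf_T R_\omega(T)/\ln T>0$.
- (c) In every Nash equilibrium with regret $o(T)$ in all states, regret is unbounded in each state of type II or III.

We compare four laws of the prices and sales records:

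- $P$ and $P'$ arise from $\sigma$ in states $\omega$ and $\theta$, respectively.
- $Q$ arises in state $\theta$ when seller 1 always mimics.
- $Q_s$ arises in state $\theta$ when seller 1 mimics only through slot $s$.

Let $\mathcal F_t$ be generated by the prices and records through slot $t$, and $\mathcal G_t$ by the prices alone. By (A1), some $\Lambda>1$ bounds the ratios $\rho_\omega/\rho_\theta$ and $(1-\rho_\omega)/(1-\rho_\theta)$ and their reciprocals. All four laws generate prices from past prices and records in the same way. Hence
$$P\le\Lambda^sQ\ \text{ on }\mathcal F_s,\qquad Q_s\le\Lambda^sP'\ \text{ on every }\mathcal F_t.\tag{4}$$

Let $\mu_T(S)$ be the $P$-expected number of slots up to $T$ in which the lowest price lies in $S$ and is posted by at least one rival of seller 1. This measure is supported on $[c_2,p_u]$, does not depend on $\theta$, and has mass at most $R_\omega(T)$.

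Such a slot, at lowest price $p$, contributes $D_{\omega\theta}(p)$ to the relative entropy of $P$ with respect to $Q$. Other slots contribute nothing. Writing $H_T$ for the relative entropy restricted to $\mathcal G_T$, the chain rule and data processing give
$$H_T\le\int D_{\omega\theta}\,d\mu_T.\tag{5}$$

**Lemma 1.** Let $0\le s<t$ and $k\ge0$ be integers. Let $E$ be the event that at most $k$ of the slots $s+1,\dots,t$ miss outcome $\omega$. For every $B\in\mathcal G_s$,
$$t(w-m)\big[Q(B\cap E)-qQ(B)\big]\le G(t)+v\Lambda^sR_\theta(t)+w(s+k+1).\tag{6}$$

*Proof.* In state $\theta$, let seller 1 mimic through slot $s$. If $B$ has not occurred, it stops mimicking. If $B$ has occurred, it continues until $k+1$ further slots have missed outcome $\omega$. From then on it posts a price just below $c_2$, earning at least $m-\xi$ per slot, where $\xi>0$ is arbitrarily small.

The events $B\cap E$ and $B\setminus E$ have their $Q$-probabilities under this deviation. On the first, seller 1 earns at least $(t-s-k)w$. On the second, it earns at least $(t-s-k-1)(m-\xi)$.

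On $B^c$, play follows $Q_s$. By (4), the expected number of slots missing outcome $\theta$ on this event is at most $\Lambda^sR_\theta(t)$. The event therefore contributes at least $tvQ(B^c)-v\Lambda^sR_\theta(t)$.

Add the three contributions, subtract $tv$, and let $\xi\to0$. This gives
$$G(t)\ge t\big[(w-v)Q(B\cap E)-(v-m)Q(B\setminus E)\big]-v\Lambda^sR_\theta(t)-w(s+k+1),$$
which is (6) by (2). ∎

*Proof of Theorem 1.* For (a) and (b), put $\beta=(1+\alpha)/2$ and take $k=\lfloor t^\beta\rfloor$ in Lemma 1. Markov's inequality gives
$$P(E^c)\le R_\omega(t)/t^\beta\to0.\tag{7}$$

*(a)* Choose an integer $A\ge2$ with $A^{1-\beta}>\Lambda^2$. Let $t_0=1$ and $t_{j+1}=A^{t_j}$. Fix $\eta\in(0,(1-q)/2)$, and apply Lemma 1 with
$$s=t_j,\qquad t=t_{j+1},\qquad B=\{Q(E\mid\mathcal G_s)>q+\eta\}.$$
The left side of (6) is at least $t(w-m)\eta Q(B)$, and the right side is $O(\Lambda^st^\beta)$. By (4),
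$$P(B)=O(\Lambda^{2s}t^{\beta-1})\to0\quad\text{as }j\to\infty.$$
Together with (7), this shows that, with $P$-probability tending to 1,
$$P(E\mid\mathcal G_s)\ge1-\eta\qquad\text{and}\qquad Q(E\mid\mathcal G_s)\le q+\eta.$$
Since $E\in\mathcal G_t$, the chain rule and conditional data processing yield
$$H_t-H_s\ge\mathbb E_P\,\mathrm{kl}\big(P(E\mid\mathcal G_s),Q(E\mid\mathcal G_s)\big)\ge(1-o(1))\,\mathrm{kl}(1-\eta,q+\eta).$$
Letting $\eta\to0$ gives $\liminf_j(H_{t_{j+1}}-H_{t_j})\ge\ln(1/q)$. Now sum over $j$. Monotonicity of $H_T$, (1), and (5) give
$$\int D_{\omega\theta}\,d\mu_T\ge(1-o(1))\ln(1/q_{\omega\theta})\,\log^*T .$$
This holds for each of the finitely many $\theta\in\mathcal T_\omega$. By (3),
$$R_\omega(T)\ge\|\mu_T\|\ge(1-o(1))\,\kappa_\omega\log^*T.$$

*(b)* Choose $\theta$ with $q=0$. Lemma 1, with $s=0$ and $B$ the whole space, gives $Q(E)=O(t^{\beta-1})$. By (7),
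$$H_t\ge P(E)\ln\frac1{Q(E)}-\ln2\ge(1-\beta-o(1))\ln t.$$
Since $D_{\omega\theta}$ is bounded, (5) gives $\|\mu_t\|=\Omega(\ln t)$.

*(c)* Suppose that $R_\omega$ is bounded. Then, for some $s$, the event $F$ that all slots after $s$ have outcome $\omega$ satisfies $P(F)>0$. Let $B_t$ be the event that slots $s+1,\dots,t$ have outcome $\omega$, so that $B_t$ decreases to $F$.

In those slots seller 1 is alone, and $P$ and $Q$ generate records identically. Thus $Q(B_t)\ge\Lambda^{-s}P(F)$, and so $Q(F)>0$. Since $w>v$, we can fix $t$ with $wQ(F)>vQ(B_t)$.

Let seller 1 mimic through slot $t$, continue forever on $B_t$, and stop mimicking otherwise. By (4) and $R_\theta(T)=o(T)$, its long-run payoff in state $\theta$ is at least
$$wQ(F)+vQ(B_t^c)>v.$$
Its equilibrium payoff is $v$, a contradiction. ∎

**Remark.** Parts (a) and (b) bound $\|\mu_T\|$, so they count only slots in which a rival posts the lowest price. If $p_\omega$ maximizes $r_\omega$, no slot yields more joint profit than outcome $\omega$, and each such slot loses at least $\frac12(c_2-c_1)\min_p\rho_\omega(p)$. In that case the two growth orders are also lower bounds on cumulative profit loss.

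## V. Dynamic Pricing with Audits

### A. Attaining the Three Orders

We call the following strategy Demand Learning with Audits (DLA). A state is *monitored* if $K_\omega\ge2$ or it has type III. It is *audited* if it has type II. The remaining states, which have type I and $K_\omega=1$, are *trusted*.

**Constants.** By (A2), there is $\gamma>0$ such that
$$\sqrt{xy}+\sqrt{(1-x)(1-y)}\le e^{-\gamma}\tag{8}$$
whenever $x=\rho_\omega(p)/k$ and $y=\rho_\theta(p)/k$, with $\omega\ne\theta$, $1\le k\le N$, and $p\in\{c_2,p_1,\dots,p_M\}$. Set
$$g(n)=\lceil(2/\gamma)\ln(n+2)\rceil,\qquad L_n=\lceil e^{\gamma n/2}\rceil.$$
Choose $b>0$ with $e^{-b}\le q_{\omega\theta}$ for all audited $\omega$ and all $\theta\in\mathcal T_\omega$.

Fix $z\in(\max_\omega p_\omega,p_u)$. Give seller 1 a distinct *message price* in $(c_1,c_2)$ for each state, and give seller 2 a distinct message price in $(z,p_u)$ for each state.

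**Kinds of slots.** Any seller not mentioned posts $p_u$.

- In *cooperation for $\omega$*, sellers $1,\dots,K_\omega$ post $p_\omega$.
- In *competition*, seller 1 posts $c_2$.
- A *probe* takes two slots. First, seller 2 posts $c_2$. Then seller 1 posts $c_2$, while seller 2 reports whether it sold by posting $z$ or $p_u$.

**Estimates.** Sellers 1 and 2 each keep a private sample and a maximum likelihood estimate, with ties broken by index. Seller 1's sample consists of its observations in the non-void declaration slots and the block slots defined below. Seller 2's consists of its observations in non-void declaration slots in which it shares the lowest price, and in the first slots of the probes of step 2.

The two sample sizes, $n$ and $n_2$, are public. There are also public declarations $d_1,d_2$, initially both equal to state 1.

**Epochs.** Each epoch has the following steps.

1. *Declaration slot.* The default is cooperation for $d_1$ if $d_1$ is trusted, or if $d_1$ is monitored, $d_2=d_1$, and $n_2\ge g(n)$. Otherwise the default is competition. A seller $j\in\{1,2\}$ whose estimate differs from $d_j$ posts the message price of its estimate instead. If a message is posted, the slot is *void*, the declarations are updated, and this step is repeated. The *index* of the epoch is the value of $n$ just before its non-void declaration slot.
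2. *Monitoring.* If $d_1$ is monitored and the non-void slot was competition, one probe follows.
3. *Audit and block.* Suppose that $d_1=\omega$ is audited and the index is $n$. Up to $n+1$ probes follow. The audit stops and *passes* as soon as their reports give $\omega$ a likelihood ratio of at least $e^b$ against every other state. Otherwise it fails. Then comes a *block* of $L_n$ slots, of cooperation for $\omega$ after a pass and of competition after a failure.

Any message price is permitted to its owner in step 1, and either report is permitted in a probe. Every other departure from the prescribed prices is a *visible deviation*. In each slot $t$ after a visible deviation, seller 1 posts $c_2-2^{-t}(c_2-c_1)$ and seller 2 posts $c_2$.

In particular, seller 1 cannot withdraw a claim once its audit has begun.

**Theorem 2.** Under (A1)–(A3), DLA has the following properties.

- Its regret is $O(1)$, $O(\log^*T)$, and $O(\log T)$ in states of types I, II, and III, respectively.
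- Its excess satisfies $G(T)=O(1)$. Hence it is a polynomial learning equilibrium.
- It is subgame-perfect.

**Lemma 2.** Suppose that seller $j\in\{1,2\}$ follows DLA. Whatever the others do, the probability that its sample reaches size $k$ and then gives a wrong estimate is at most $Me^{-\gamma k}$. Its expected number of messages is bounded.

*Proof.* Let $Z$ be the likelihood ratio of a fixed wrong state to the true state on the current sample, and let $k'$ be the current sample size. The prices determine whether the next observation enters the sample, and its distribution. By (8), $e^{\gamma k'}\sqrt Z$ is a nonnegative supermartingale starting at 1.

Selecting the wrong state requires $Z\ge1$, so Ville's inequality and a union bound give the first claim. Each message after the first requires a change of estimate, and each change involves a wrong estimate at one of two consecutive sample sizes. Summing over sample sizes gives the second claim. ∎

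*Proof of Theorem 2.* Let $\theta$ be the true state.

**Regret.** By Lemma 2, the expected number of void slots is bounded. Leave these slots aside, and let $Y$ be the total length of the epochs with $d_1\ne\theta$. Indices of epochs are distinct, so
$$\mathbb EY\le\sum_{n\ge0}Me^{-\gamma n}(2n+3+L_n)<\infty.\tag{9}$$
It remains to consider epochs with $d_1=\theta$. If $\theta$ is trusted, they cause no regret.

Suppose that $\theta$ is monitored. An epoch causes regret only if $d_2\ne\theta$ or $n_2<g(n)$. It then has three slots and increases $n_2$. By Lemma 2, the expected number of these epochs with $d_2\ne\theta$ is bounded. At most $g(T)$ of them have $n_2<g(n)$ before time $T$. Therefore
$$R_\theta(T)\le3g(T)+O(1).\tag{10}$$

If $K_\theta\ge2$, more is true. Every epoch with $d_1=\theta$ increases both $n$ and $n_2$ by one, so $n_2\ge n-Y$ at declaration slots. Since $g(n)\le n/2+C$ for a constant $C$, the inequality $n_2<g(n)$ forces $n<2(Y+C)$. By (9), regret is bounded.

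Suppose that $\theta$ is audited. By (8) and Markov's inequality, an audit of $\theta$ has not passed after $k$ probes with probability at most $Me^{b/2-\gamma k}$. Given the past, an epoch of index $n$ thus has expected regret at most
$$1+2\sum_{k\ge0}Me^{b/2-\gamma k}+L_nMe^{b/2-\gamma(n+1)}=O(1),\tag{11}$$
uniformly in $n$. Successive audited epochs have indices $n<n'$ with $n'\ge e^{\gamma n/2}$. By (1), at most $\log^*T+O(1)$ of them begin by time $T$, on every path. This proves the regret bounds.

**Excess.** Let seller $i$ use any strategy. The first visible deviation earns it at most $\bar u$. We charge this amount once and treat that slot as paying zero.

In the ensuing punishment, in competition, and in probes, seller 1 earns at most $m_\theta$ and its rivals earn zero. The same holds in a void slot containing a message from seller 1. A message from seller 2 gives seller 2 zero. If $i\ne2$, such messages have bounded expected number by Lemma 2.

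Cooperation for $\theta$, or for a trusted state, pays at most $v_i^\theta$. Non-void cooperation for a monitored $\omega\ne\theta$ requires $d_1=d_2=\omega$ and $n_2\ge g(n)$. At least one of sellers 1 and 2 follows DLA, and its estimate must then be wrong. The probability of such a slot at index $n$ is at most
$$Me^{-\gamma n}+\sum_{k\ge g(n)}Me^{-\gamma k},\tag{12}$$
which is summable over $n$.

Only blocks for an audited $\omega$ remain. They can pay more than $v_i^\theta$ only if $i=1$ and $\theta\in\mathcal T_\omega$. Use $w,v,m,q$ as in Sec. IV. Call an audit and its block a *segment*, and extend the segment to the entire future if a visible deviation interrupts it. Distinct segments are disjoint.

Condition on the prices before a segment begins. Let $\ell$ be the smaller of $L_n$ and the number of slots remaining through $T$.

- If the audit passes, the segment's profit through $T$, net of $v$ per slot, is at most $\ell(w-v)$.
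- Otherwise the segment has at least $\ell$ slots through $T$, and all of its slots pay at most $m$. Its net profit is at most $-\ell(v-m)$.

Seller 2 reports truthfully, so Ville's inequality bounds the probability of a pass by $e^{-b}\le q$. The segment's expected net profit is therefore at most
$$\ell\,[\,q(w-v)-(1-q)(v-m)\,]=0.\tag{13}$$
Summing all contributions gives $G(T)=O(1)$.

**Subgame perfection.** After a visible deviation, seller 1 obtains the long-run payoff $m_\theta$, its rivals obtain zero, and nobody can do better.

After any other finite history, all sample likelihood ratios are finite and positive. Lemma 2 then holds with a constant depending on the history, and any probe, audit, or block in progress ends in bounded time. The preceding bounds therefore hold with history-dependent constants. Following DLA yields $v_i^\theta$, and no deviation yields more. ∎

Theorem 1(c) is also tight. The limit of means alone imposes no particular rate of growth.

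**Corollary 1.** Assume (A1)–(A3), and let $f\ge0$ be nondecreasing and unbounded. Some subgame-perfect equilibrium has regret at most $f(T)+O(1)$ in every state, and bounded regret in states of type I.

*Proof.* Treat the states of type II as monitored, and use $g(n)=\lfloor\min\{n,f(n)\}/3\rfloor$. The regret analysis, including (10), is unchanged. The bound (12) tends to zero, so the excess after any history without a visible deviation is $o(T)$. This suffices for Definition 1. ∎

### B. Attaining the Optimal Constant

Separate audits gather more evidence than (3) requires. To remove this waste, seller 2 takes one large private sample and acts on it gradually. The timing of its objections matters. If they came too early, seller 1 could infer from an initial silence that the following epochs were safe.

Fix $\varepsilon>0$. We describe the change for one audited state $\omega$, and make it separately for each. Write $\lambda_\theta=\ln(1/q_{\omega\theta})$. Slightly enlarge a nearly optimal measure in (3) and discretize it, using continuity. This gives a finitely supported $\mu$ on $[c_2,p_u)$ and $\delta>0$ with
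$$\|\mu\|<\kappa_\omega+\varepsilon/2,\qquad \int D_{\omega\theta}\,d\mu>\lambda_\theta+2\delta\quad(\theta\in\mathcal T_\omega).\tag{14}$$
Increase $b$ so that $e^{-b}\le\frac12(1-e^{-\delta})q_{\omega\theta}$ for these $\theta$. Choose an integer $a$ with $\gamma a\ge\ln M+\max_\theta\lambda_\theta+2\delta$, and then a large integer $J$.

When $d_1=\omega$, the default in step 1 becomes cooperation for $\omega$. Group the epochs with $d_1=\omega$ into consecutive *cycles* of $J$ epochs. After the non-void declaration slot of a cycle's first epoch, seller 2 sells alone to collect the following data. It neither reports them nor adds them to its earlier sample.

- *Batch.* It takes $\lceil J\mu(\{p\})\rceil$ slots at each support point $p$. It is *suspicious* during this cycle if, for some $\theta\in\mathcal T_\omega$, the batch log-likelihood ratio of $\omega$ to $\theta$ is below $J(\lambda_\theta+2\delta)$.
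- *Guess.* In the first cycle, and after any cycle containing a request as defined below, it takes $aJ$ further slots at $c_2$. It sets $\zeta$ to the maximum likelihood state in $\mathcal T_\omega$ for these slots. In other cycles it keeps its previous $\zeta$.

Just before step 3, each epoch now has a *request slot*. This is a slot of cooperation for $\omega$ in which seller 2 may request audits by posting $z$ instead of $p_u$. If it is not suspicious, it never requests. If it is suspicious, it requests with probability $1-e^{-\lambda_\zeta-\delta}$, using a fresh coin, in each of the first $J-1$ epochs, and with probability 1 in the last.

Before the first request of a cycle, audits are skipped and count as passed. From that request to the end of the cycle, they are conducted as in DLA.

**Theorem 3.** Assume (A1)–(A3). For every $\varepsilon>0$ and all sufficiently large $J$, the modified strategy is subgame-perfect, has $G(T)=O(\log^*T)$, and retains the regret orders of Theorem 2. In every state of type II,
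$$\limsup_{T\to\infty}R_\omega(T)/\log^*T\le\kappa_\omega+\varepsilon .$$

*Proof.* **Regret.** Epochs with a wrong declaration are longer by at most a constant, so $\mathbb EY$ remains finite.

In the true state $\omega$, non-void declaration slots with $d_1=\omega$ and request slots cause no regret. By (14) and the law of large numbers, the probability $\pi_J$ of suspicion tends to zero as $J\to\infty$. A suspicious cycle causes at most $J$ audits and one new guess. By (11), and apart from the initial guess, a cycle has expected regret at most
$$J\|\mu\|+|\operatorname{supp}\mu|+C\pi_JJ,$$
where $C$ does not depend on $J$. For large $J$, this is at most $J(\kappa_\omega+\varepsilon)$. At most $(\log^*T)/J+O(1)$ cycles begin by time $T$, which proves the regret claim.

**Excess.** There are $O(\log^*T)$ new or changed non-void slots outside the audits and blocks. It therefore suffices to recover (13) when seller 1 deviates in a state $\theta\in\mathcal T_\omega$. Put
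$$x=e^{-\lambda_\theta-\delta},\qquad \tau=e^{-J(\lambda_\theta+2\delta)}.$$
Markov's inequality for the batch likelihood ratio shows that seller 2 fails to be suspicious with probability at most $\tau$. By (8) and the choice of $a$, a fresh guess differs from $\theta$ with probability at most $\tau$.

We may generate the batches, guesses, and request coins in advance, independently of all other randomness. They affect prices only through the requests. Conditioning on the price history therefore changes their law only by conditioning on the observed requests and silences.

A completed cycle has no request exactly when seller 2 was not suspicious, and this event is independent of $\zeta$. Thus a guess carried into a new cycle still has its original distribution.

Consider epoch $j\le J$ of a cycle with no request so far. Given the prices before its request slot, the probability of another silence is at most
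$$\frac{x^j+2\tau}{(1-2\tau)x^{j-1}}\le\frac{x+2e^{-\delta J}}{1-2\tau}.$$
Here the denominator counts only the event that seller 2 is suspicious, guesses $\theta$, and has been silent $j-1$ times.

An audit that is conducted passes with probability at most $e^{-b}$. Whether or not there was an earlier request, the conditional probability of a cooperative block is therefore at most
$$\frac{x+2e^{-\delta J}}{1-2\tau}+e^{-b}.$$
Since $x=q_{\omega\theta}e^{-\delta}$, our choice of $b$ makes this at most $q_{\omega\theta}$ for large $J$. The segment starts immediately after the request slot, so $\ell$ is determined before that slot. Hence (13) applies.

**Subgame perfection.** After an arbitrary history, the only new issue is that the current batch and guess may be misleading. This matters only when seller 1 deviates in a state $\theta\in\mathcal T_\omega$.

Each subsequent batch makes seller 2 suspicious with probability at least $1-\tau$, and a completed suspicious cycle forces a new guess. Almost surely, then, only finitely many blocks use the inherited data. Their total length is almost surely finite, so by bounded convergence they contribute $o(T)$ to expected excess. All later segments satisfy (13), and the rest of the proof of Theorem 2 applies. ∎

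## VI. Numerical Example

Take the two demand models of [1],
$$\rho_1(p)=1.3-0.6p,\qquad \rho_2(p)=1.1-0.4p,$$
with $p_u=2$ and two sellers of costs $c_1=0.6$ and $c_2=0.9$. The curves cross only at $p=1$. The relevant quantities for seller 1 are as follows.

| State | Monopoly price | Monopoly profit | Half of that profit | $m_\omega$ |
|---|---|---|---|---|
| 1 | $83/60$ | $0.36817$ | $0.18408$ | $0.228$ |
| 2 | $1.675$ | $0.46225$ | $0.231125$ | $0.222$ |

The cartel of [1] has seller 1 alone at price $0.9$ in state 1, and both sellers at price $1.675$ in state 2. Both states have type I. This holds for the rule of [1] in general, since its sole seller always charges $c_2$.

In state 1, this outcome is not Pareto-efficient, contrary to the efficiency assertion of [1, Theorem 1]. Raising the price to $83/60$ increases seller 1's profit from $0.228$ to about $0.368$ and leaves seller 2 at zero.

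Make this one change to the agreement. Then $r_2(83/60)\approx0.42822$ exceeds $v_1^2$, and state 1 has type II, with
$$q_{12}\approx\frac{0.231125-0.222}{0.42822-0.222}\approx0.04425 .$$
The function $D_{12}$ is convex, and its maximum on $[0.9,2]$ is $\mathrm{kl}(0.1,0.3)\approx0.11632$. Thus
$$\kappa_1=\frac{\ln(1/q_{12})}{\mathrm{kl}(0.1,0.3)}\approx26.8 .$$

By Theorem 1(c), no Nash equilibrium learns the improved agreement with bounded regret in both states. By Theorems 1(a) and 3, the infimum of the coefficients of $\log^*T$ in state 1, over polynomial learning equilibria, is $\kappa_1$.

Now keep the improved agreement and raise $c_2$ to $1.675-1.075/\sqrt2\approx0.9149$. At this value $v_1^2=m_2$. State 1 then has type III, and its optimal regret among polynomial learning equilibria is $\Theta(\log T)$.

## VII. Conclusion

Under (A1)–(A3), an agreement can be learned in equilibrium with bounded regret exactly when seller 1 never gains by obtaining another state's sole-seller outcome. Otherwise, polynomial learning equilibria pay $\Theta(\log^*T)$ or $\Theta(\log T)$ at best, according to whether seller 1 has a collusive surplus to lose in every state that tempts it. In the first case the optimal constant is (3). We have not determined the constant in the second case. Our equilibria are exact under the limit of means, and we make no claim about exact equilibria with discounting.
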